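# Semiparametric Bernstein-von Mises theorem and independent coefficients: Gaussian rigidity and the cost of adaptation in curve alignment

Claude

*Autonomous unpublished manuscript*

**Abstract**

The shift between two noisy copies of an unknown periodic curve is estimated under a random series prior on the curve. We start from a stationary Gaussian Fourier series of regularity $\alpha>1$, for which the Bernstein-von Mises theorem holds. If the normal variables are replaced by i.i.d. variables with any other law of mean zero and variance one, the posterior of the shift fails to be $\sqrt n$-consistent at some curve of Sobolev smoothness $\beta>1$.

We then consider arbitrary independent coefficients in a Fourier or smooth wavelet basis, under a moment-type condition. Let $1<\beta<3/2$, and suppose that the prior is rate-optimal for the curve at smoothness $\beta$ and at one larger smoothness. At a Baire-generic curve of smoothness $\beta$, the posterior of the shift then contracts at no polynomial rate faster than $n^{-(2\beta-1)/(2\beta+1)}$. Suitable Student series priors attain this rate up to logarithms, and satisfy the Bernstein-von Mises theorem for $\beta>3/2$. A variant with dependent cosine and sine coefficients is equally adaptive and satisfies the theorem for all $\beta>1$.

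*Key words and phrases:* Bernstein-von Mises theorem, semiparametric models, adaptation, heavy-tailed priors, characterization of the normal law.

*AMS Classification:* 62G05, 62G20.

## 1 Introduction

A prior that recovers a nuisance function well may still give a biased posterior for a parameter of interest. Sufficient conditions for the semiparametric Bernstein-von Mises (BvM) theorem, which excludes this, are given in [2], [4], [6] and, for signals observed through an operator depending on the parameter, in [15], [16]. They typically require the prior to be insensitive to a shift along the least favorable direction. A correction of the bias, based on Stein's method, is studied in [19].

The counterexamples of Castillo [5] concern Gaussian series priors, and those of [17], [6] concern priors with a random truncation level. Meanwhile, non-Gaussian priors with independent coefficients have become a standard way to adapt to unknown smoothness; see [11] for spike-and-slab priors and [1] for heavy-tailed ones. This paper shows that, in the model of [5], priors of this kind share a common source of bias.

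One observes $X=(Y,Z)$, where, for $x\in[0,1]$,
$$dY(x)=f(x)dx+n^{-1/2}dW_1(x),\qquad dZ(x)=f(x-\theta)dx+n^{-1/2}dW_2(x).$$
The function $f$ is 1-periodic with integral zero, and $W_1,W_2$ are independent Brownian motions. The prior is $\Pi=\pi_\theta\otimes\pi_f$, with $\pi_\theta$ uniform on $[-\tau,\tau]$ and $0<\tau<1/2$. We fix a true $\theta_0\in(-\tau,\tau)$ and write $\mathbf E_{f_0}$ for the expectation under $(\theta_0,f_0)$. Put
$$\tilde I=\frac12\int_0^1f_0'^2,\qquad \Delta=\frac1{2\tilde I}\int_0^1\big[f_0'(x)dW_1(x)-f_0'(x-\theta_0)dW_2(x)\big].$$
The BvM theorem holds at $f_0$ if
$$\mathbf E_{f_0}\Big\|\Pi(\theta\in\cdot\mid X)-\mathcal N\Big(\theta_0+\frac\Delta{\sqrt n},\frac1{n\tilde I}\Big)\Big\|_{TV}\to0.$$
It implies $\sqrt n$-consistency, that is, $\mathbf E_{f_0}\Pi(\sqrt n|\theta-\theta_0|>M_n\mid X)\to0$ whenever $M_n\to\infty$.

Given independent copies $\nu_j$ of a variable $\nu$, let $\pi_f$ be the law of
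$$\sqrt2\sum_{k\ge1}(2k)^{-\frac12-\alpha}\big[\nu_{2k-1}\cos(2\pi kx)+\nu_{2k}\sin(2\pi kx)\big].\tag{1}$$
For normal $\nu$, this is the well-behaved prior of [5]. It is shown there that the BvM theorem survives oversmoothing, but can be destroyed by a slight difference between the variances of the cosine and sine coefficients. We keep the variances and ask *which laws of $\nu$ may replace the normal one.*

Call $f_0$ *regular* if it belongs to the periodic Sobolev space $H^\beta$ for some $\beta>1$ and its first harmonic is nonzero.

**Proposition 1.** *Let $\alpha>1$, and let $\nu$ have mean zero and variance one. For the prior (1), the following are equivalent.*

1. *The variable $\nu$ is normal.*
2. *The BvM theorem holds at every regular $f_0$.*
3. *The posterior of $\theta$ is $\sqrt n$-consistent at every regular $f_0$.*

*For instance, if $\alpha=4$ and $\nu$ is not normal, there is a regular $f_0\in H^{5/4}\cap\mathcal C^1$ such that, for all $\delta>17/36$,*
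$$\liminf_{n\to\infty}\mathbf E_{f_0}\Pi(|\theta-\theta_0|\le n^{-\delta}\mid X)=0.$$

All these priors have the same stationary covariance function, and the law of $\nu$ may be arbitrarily close to the normal one. The reason for the failure is that, below smoothness $3/2$, estimation of $\theta$ tolerates only linear shrinkage of individual coefficients. Adaptation with independent coefficients needs nonlinear shrinkage. It therefore has a polynomial cost for $\theta$, whose exponent we determine.

Section 2 gives the assumptions, the main results and a discussion. Section 3 contains the proofs. In the appendix, Section 4, the conditions used in these proofs are checked for the priors under study.

## 2 Product priors in the curve alignment model

Let $\mathcal F$ be the space of 1-periodic square integrable functions with integral zero, with inner product $\langle\cdot,\cdot\rangle$ and norm $\|\cdot\|$. Fix an orthonormal basis $(e_j)_{j\ge1}$ of $\mathcal F$. Write $f_j=\langle f,e_j\rangle$, and define $H^s$ by the norm $\|f\|_{H^s}^2=\sum_j j^{2s}f_j^2$. The following is assumed throughout.

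**Condition (B).** For $0\le s\le2$, $H^s$ is the usual Sobolev subspace of $\mathcal F$, with an equivalent norm.

This holds for the Fourier basis $e_{2k-1}=\sqrt2\cos(2\pi k\cdot)$, $e_{2k}=\sqrt2\sin(2\pi k\cdot)$. It also holds for periodized wavelets of regularity greater than 2, ordered by level.

Let $Df=f'$ and $T_tf=f(\cdot+t)$. The operator $D$ is skew-symmetric. By (B), the $T_t$ are uniformly bounded on $H^s$ for $0\le s\le2$, and
$$\|Df\|\asymp\|f\|_{H^1},\qquad\|Df\|_{H^{s-1}}\lesssim\|f\|_{H^s}\quad(1\le s\le2).\tag{2}$$

A property holds for *generic* $f_0\in H^\beta$ if it holds on a dense $G_\delta$ subset of $H^\beta$. For $\beta>1$, a generic $f_0$ is regular.

### 2.1 Semiparametric structure

*Likelihood.* We work in units of the noise, and set $u=\sqrt nf_0$, $g=\sqrt nf$ and $t=\theta-\theta_0$. Define two white noises by $\langle\xi^1,g\rangle=\int g\,dW_1$ and $\langle\xi^2,g\rangle=\int g(\cdot-\theta_0)dW_2$. Put $y=u+\xi^1$ and $z=u+\xi^2$. With the convention $\langle T_tz,g\rangle=\langle z,T_{-t}g\rangle$, the log-likelihood is $2\langle w_t,g\rangle-\|g\|^2$, where
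$$w_t=\frac{y+T_tz}2=a_t+\epsilon_t,\qquad a_t=\frac{u+T_tu}2,\qquad\epsilon_t=\frac{\xi^1+T_t\xi^2}2 .$$
Let also $\bar\epsilon_t=(\xi^1-T_t\xi^2)/2$. For fixed $t$, the coordinates of $\epsilon_t$ and $\bar\epsilon_t$ are all independent $\mathcal N(0,1/2)$ variables.

The posterior density of $t$ on $[-\tau-\theta_0,\tau-\theta_0]$ is proportional to $e^{\ell(t)}$, with
$$\ell(t)=\log\int e^{2\langle w_t,g\rangle-\|g\|^2}d\pi_f(f).$$
We write $m(w_t)$ for the posterior mean of $g$ given $t$. The posterior of $f$ when $\theta_0$ is known is denoted $\Pi^{\theta=\theta_0}(\cdot\mid X)$. Its mean is $\hat f=m(w_0)/\sqrt n$.

*Reduction to finite series.* Let $f^N=\sum_{j\le N}f_je_j$. For fixed $n$, dominated convergence gives
$$\int\|P_{\theta,f}-P_{\theta,f^N}\|_{TV}\,d\Pi\to0\qquad(N\to\infty).$$
Hence the integrated likelihoods of the truncated priors converge in $L^1(\pi_\theta\otimes P_0)$, where $P_0$ is the law of pure noise. Since $P_{\theta_0,f_0}\ll P_0$, the corresponding posteriors of $\theta$ converge in total variation, in probability.

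It therefore suffices to prove bounds for truncated priors, uniformly in large $N$. As $e_j\in H^2$, the processes $t\mapsto\langle T_tz,e_j\rangle$ have $\mathcal C^1$ versions. So for a truncated prior $\ell$ is $\mathcal C^1$, and
$$\ell'(t)=-\langle T_tz,Dm(w_t)\rangle.\tag{3}$$

### 2.2 Prior

A *product prior* is a law on $\mathcal F$ under which the $f_j$ are independent. It may depend on $n$. If $G_j$ is the law of $\sqrt nf_j$, the posterior of $g$ given $t$ is the product of the laws
$$Q_{j,w}(dg)\propto e^{-(g-w)^2}G_j(dg),\qquad w=w_{t,j}.$$
Let $m_j(w)$ and $V_j(w)$ be the first and second moments of $Q_{j,w}$. For a law $G$ on $\mathbb R^d$, set
$$\chi(G)=-\log\inf_{x\in\mathbb R^d}\int e^{\langle x,g\rangle-|g|^2}dG(g)\ \ge0 .$$

**Condition (P).** The prior is a product prior, and $\sum_jj^2\log(j+1)\chi(G_j)=O(n)$.

If $f_j$ is centered, Jensen's inequality gives $\chi(G_j)\le nEf_j^2$. So (P) holds for every centered product prior such that $E\|f\|_{H^s}^2$ is bounded for some $s>1$.

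If $f_j$ is symmetric, then $\chi(G_j)=-\log Ee^{-nf_j^2}$, and moments are not needed. For instance, (P) holds for any symmetric slab with inclusion probabilities at most $j^{-2-\varepsilon}/2$ for $j\le n$, and zero for $j>n$.

*Adaptation.* We call a prior *rate-optimal on $H^s$* if, for every $f_0\in H^s$ and every $r<s/(2s+1)$,
$$\mathbf E_{f_0}\Pi^{\theta=\theta_0}(\|f-f_0\|>n^{-r}\mid X)\to0 .$$
This allows logarithmic losses and requires no uniformity in $f_0$.

*Two Student priors.* Fix a number of degrees of freedom greater than 2, and positive scales such that
$$\sigma_j\lesssim j^{-\frac12-\alpha},\qquad\log(1/\sigma_j)\lesssim\log^2(j+1).\tag{4}$$
The choice $\sigma_j=e^{-\log^2j}$ of [1] satisfies (4) for every $\alpha$.

- The *independent Student prior* has $f_j=\sigma_j\nu_j$, with i.i.d. Student variables $\nu_j$.
- The *isotropic Student prior* uses the Fourier basis. The pairs $(f_{2k-1},f_{2k})/\sigma_{2k}$ are i.i.d., with the rotation invariant bivariate Student law.

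### 2.3 Bernstein-von Mises theorem, necessary conditions

Our first tool says that the posterior of $\theta$ cannot concentrate around $\theta_0$ on a scale much smaller than $|\langle f_0',\hat f\rangle|$. It requires neither consistency nor any smoothness of the laws $G_j$.

**Proposition 2.** *Assume (P) and $\|f_0\|_{H^1}\le R$. There is a constant $C$, depending only on $R$ and on the constants in (B) and (P), such that for all $M\ge1$ and $n^{-1/2}\le\rho\le(\tau-|\theta_0|)/3$,*
$$\mathbf E_{f_0}\Pi(|\theta-\theta_0|\le\rho\mid X)\le\mathbf P_{f_0}\big(|\langle f_0',\hat f\rangle|\le M\rho\big)+C/M .$$

For the Gaussian priors of [5], $\sqrt n\,\mathbf E_{f_0}\langle f_0',\hat f\rangle$ is the quantity denoted there by $\zeta_n^\sigma$.

The next condition says that the maps $m_j$ are not affine on a block of indices. Given $0<\kappa<1$ and $1<\beta<3/2$, let
$$K=\lfloor n^\kappa\rfloor,\qquad A_n=\sqrt nK^{-\beta-1/2}/\log n .$$

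**Nonlinearity (N).** For all large $n$ there are a weight $p\in(0,1)$ and, for $K<j\le2K$, numbers $\mu_j^0,\mu_j^1\in[-A_n,A_n]$ and $d_j$ with $|d_j|\ge1/\log n$, such that the following holds. Put $\mu_j^2=(1-p)\mu_j^0+p\mu_j^1$ and
$$N_j=(1-p)\,m_j(\mu_j^0+\epsilon_j)+p\,m_j(\mu_j^1+\epsilon_j)-m_j(\mu_j^2+\epsilon_j),$$
with independent $\epsilon_j\sim\mathcal N(0,1/2)$. Then, for all deterministic weights $c_j=c_{n,j}$ with $\sum c_j^2\le1$,
$$\sum_{K<j\le2K}c_j(N_j-d_j)=o_P(\sqrt K/\log n).$$

**Proposition 3.** *Assume (P) and (N). For generic $f_0\in H^\beta$ and all $\delta>\frac12-\kappa(\frac32-\beta)$,*
$$\liminf_{n\to\infty}\mathbf E_{f_0}\Pi(|\theta-\theta_0|\le n^{-\delta}\mid X)=0.\tag{5}$$

### 2.4 Main results

**Theorem 1.** *Let $f_j=\sigma_j\nu_j$, where $\sigma_j\asymp j^{-1/2-\alpha}$, $\alpha>1$, and the $\nu_j$ are i.i.d. with a non-normal law of mean zero and variance one. Let $1<\beta<\alpha\wedge\frac32$. Then, for generic $f_0\in H^\beta$, (5) holds for all*
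$$\delta>\frac{\alpha+\beta-1}{2\alpha+1}.$$

**Theorem 2.** *Let the prior satisfy (P) and be rate-optimal on $H^s$ and on $H^{s'}$, where $1<s<s'$. Let $1<\beta<\frac32$ and $\beta\le s$. Then, for generic $f_0\in H^\beta$, (5) holds for all*
$$\delta>\frac{s+\beta-1}{2s+1}.$$

Both thresholds are smaller than $1/2$. For $s=\beta$, the second one equals $(2\beta-1)/(2\beta+1)$.

**Theorem 3.** *Let $\alpha>1$ and assume (4). Both Student priors are rate-optimal on $H^s$ for all $1<s\le\alpha$. Let $f_0\in H^\beta$ be regular, with $\beta>1$.*

*(a) For the independent Student prior, the BvM theorem holds at $f_0$ if $\beta>3/2$. If $\beta\le\alpha\wedge\frac32$, then*
$$\mathbf E_{f_0}\Pi\big(|\theta-\theta_0|>n^{-\frac{2\beta-1}{2\beta+1}}\log^2n\mid X\big)\to0 .$$

*(b) For the isotropic Student prior, and for the prior (1) with standard normal $\nu$, the BvM theorem holds at $f_0$.*

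The equivalences in Proposition 1 follow from Theorems 1 and 3(b). Its last assertion is proved in Section 4.1. The theorems have three further consequences.

- Under (P), independence of the coefficients, adaptation, and the BvM theorem at all regular curves are incompatible. Adapting to two smoothness levels, however large, is enough to lose $\sqrt n$-consistency.

- The threshold $3/2$ and the exponent $(2\beta-1)/(2\beta+1)$ are sharp. Consider all priors that satisfy (P) and are rate-optimal on every $H^s$, $s>1$. Over this class, the supremum of the contraction exponents for $\theta$ valid at all regular $f_0\in H^\beta$ is
$$\min\Big(\frac12,\frac{2\beta-1}{2\beta+1}\Big).$$
This tends to $1/3$ as $\beta\downarrow1$.

- The loss is caused by independence. In the Fourier basis with $\sigma_{2k-1}=\sigma_{2k}$, the two Student priors have the same law for each coefficient and the same covariance. Both are rate-optimal for $1<s\le\alpha$. Only the isotropic one satisfies the BvM theorem at all regular curves.

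### 2.5 Discussion

*Why $3/2$?* Heuristically, a nonlinear $m_j$ changes $\hat f_j$ by an amount of order $n^{-1/2}$, with a sign that depends on $f_{0,j}$. The weight of this error in $\langle f_0',\hat f\rangle$ is $(f_0')_j$, which depends only on the *other* coefficients of $f_0$. The signs can therefore be aligned over a block, giving a bias of order $n^{-1/2}\sum_{K<j\le2K}|(f_0')_j|$. The coefficients of $f_0'$ are summable for all $f_0\in H^\beta$ only when $\beta>3/2$.

*Related results.* Cai [3] showed that coordinatewise rules pay a logarithmic price for adaptive estimation of $f$ itself. Theorem 2 shows that the price for $\theta$ is polynomial. A negative result for a whole class of priors was obtained by Finocchio and Schmidt-Hieber [9], for a variance parameter with i.i.d. nuisance means. We know of no earlier result in which the BvM property characterizes the normal law, or excludes adaptation for a general class of product priors.

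Rate-optimality of independent Student priors is due to [1]. The Gaussian case of Theorem 3(b) is proved in [5] for $\alpha>1+\sqrt3/2$ and a range of $\beta$ above $3/2$. Stationarity of the prior is also exploited by Serra [20], for frequency estimation with $\beta>3/2$. Here part (b) serves as a benchmark for the lower bounds.

*Borrowed ideas.* Proposition 1 is a statistical counterpart of Maxwell's theorem that a rotation invariant vector with independent coordinates is Gaussian. The finite differences in Section 3.2 are modeled on the proof of the Darmois-Skitovich theorem, see [13], and the decoupling step is that of [7]. Linear posterior means characterize conjugate priors [8]. Category arguments for posteriors go back to [10], and inequality (11) below is familiar from empirical Bayes theory [12].

*Scope.* The lower bounds hold at generic curves and along subsequences of $n$. They do not cover priors with a shared hyperparameter, which are not product priors. We do not claim that the exponent in Theorem 1 is sharp, and we do not decide the BvM theorem at $\beta=3/2$ in Theorem 3(a).

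## 3 Proofs

Theorems 1 and 2 follow from Proposition 3 once (N) is verified, which is done in Section 4. The lemmas used below are proved in Section 3.4.

### 3.1 Proof of Proposition 2

The idea is that $\ell$ is convex up to errors of order $n\rho^2$. A large slope at zero then prevents the posterior from staying near zero.

By Lemma 1 and (P), uniformly in $t$,
$$E\|m(w_t)\|_{H^1}^2\le\sum_jj^2EV_j(w_{t,j})\lesssim n.\tag{6}$$
In particular, $B=\langle Du,m(w_0)\rangle=n\langle f_0',\hat f\rangle$ is the limit in probability of its truncated versions. We may thus assume that the prior is a finite series. We also subtract a constant from $\ell$, so that $\ell(0)=0$.

By (3), $\ell'(0)-B=-\langle\xi^2,Dm(w_0)\rangle$. Since $\langle e_j,De_j\rangle=0$, Lemma 2 and (6) give
$$E|\ell'(0)-B|\lesssim\sqrt n\le n\rho .$$

Let $S_h=T_{-h}-I+hD$. Its Fourier multiplier shows that
$$\|S_hg\|\le2|h|\,\|Dg\|,\qquad|\langle g_1,S_hg_2\rangle|\le h^2\|Dg_1\|\,\|Dg_2\|/2 .$$
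The ratio $e^{\ell(x)-\ell(t)}$ is the posterior expectation, given $t$, of $\exp\langle T_tz,(T_{t-x}-I)g\rangle$. By Jensen's inequality and (3),
$$\ell(x)-\ell(t)-(x-t)\ell'(t)\ge-\mathcal R(t,x),\qquad\mathcal R(t,x)=|\langle T_tz,S_{x-t}\,m(w_t)\rangle|.\tag{7}$$
Split $T_tz=T_tu+T_t\xi^2$. We bound the first part by the second inequality for $S_h$, and the second part by Lemma 2 applied to $S_h/(2|h|)$. With (6), this yields, for $|x-t|\le3\rho$,
$$E\mathcal R(t,x)\lesssim n(x-t)^2+\sqrt n|x-t|\lesssim n\rho^2 .$$

Let $x\in[2\rho,3\rho]$. By (7), the derivative of $t\mapsto(\ell(x)-\ell(t))/(x-t)$ is at least $-\mathcal R(t,x)/\rho^2$ on $[0,\rho]$. Integrating from $0$ to $t$ gives
$$\ell(t)\le\frac tx\,\ell(x)+\frac3\rho\int_0^\rho\mathcal R(s,x)ds,\qquad0\le t\le\rho .$$
The symmetric bound holds on $[-\rho,0]$. Put $\ell^*(x)=\ell(x)\vee\ell(-x)$ and
$$\Sigma(x)=\frac3\rho\int_0^\rho[\mathcal R(s,x)+\mathcal R(-s,-x)]ds+\mathcal R(0,x)+\mathcal R(0,-x)+3\rho|\ell'(0)-B| .$$
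Then $E\Sigma(x)\lesssim n\rho^2$. The preceding bounds, and (7) at $t=0$, give
$$\sup_{|t|\le\rho}\ell(t)\le\tfrac12\ell^*(x)_++\Sigma(x),\qquad\ell^*(x)\ge2\rho|B|-\Sigma(x).$$

Outside an event of probability $O(1/M)$, the average of $\Sigma$ over $[2\rho,3\rho]$ is at most $Mn\rho^2/8$. In that case $\Sigma(x)\le Mn\rho^2/4$ on a set of measure at least $\rho/2$. If moreover $|B|>Mn\rho$, every $x$ in this set satisfies
$$\ell^*(x)-\sup_{|t|\le\rho}\ell(t)\ge\big(\tfrac78-\tfrac14\big)Mn\rho^2\ge M/2 .$$
The posterior mass of $\{|t|\le\rho\}$ is then at most $4e^{-M/2}\le8/M$. □

### 3.2 Proof of Proposition 3

By monotonicity and countable intersection, it suffices to treat one $\delta\le1/2$. The map $\phi_n(f)=\mathbf E_f\Pi(|\theta-\theta_0|\le n^{-\delta}\mid X)$ is continuous on $H^\beta$, and
$$\{\liminf_n\phi_n=0\}=\bigcap_k\bigcup_{n\ge k}\{\phi_n<1/k\}.$$
By Baire's theorem it is enough to prove the following claim. For every finite sum $f^0$ of basis functions and every integer $L$, there are functions $f^{(n)}\to f^0$ in $H^\beta$ with $\limsup_n\phi_n(f^{(n)})\le CL^{-1/4}$, where $C$ is universal.

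*A family of perturbations.* Take $v$ and $J$ from Lemma 3. Discard at most half of $J$, so that the $d_j$, $j\in J$, have the same sign. For large $n$, split $J$ into sets $J_1,\dots,J_L$, each of size at least $cK/(4L)$. For $\lambda\in\{1,\dots,L\}$ and $i\in\{0,1,2\}^L$, define
$$u^{\lambda,i}=\sqrt nf^0+\lambda A_nv+x^i,\qquad x^i=\sum_{q=1}^L\sum_{j\in J_q}\mu_j^{i_q}e_j .$$
By the choice of $A_n$, we have $\|u^{\lambda,i}/\sqrt n-f^0\|_{H^\beta}\lesssim L/\log n$.

Using the same noise $\epsilon$ for all these curves, put
$$F(\lambda,i)=\langle Du^{\lambda,i},m(u^{\lambda,i}+\epsilon)\rangle .$$
This variable has the law of $n\langle f_0',\hat f\rangle$ under $f_0=u^{\lambda,i}/\sqrt n$.

*Finite differences.* For large $n$, the coefficients of $f^0$ and $v$ vanish on $J$. Since $m$ acts coordinatewise,
$$m(u^{\lambda,i}+\epsilon)=m^\lambda+\tilde m^i .$$
Here $m^\lambda$ is supported off $J$ and does not depend on $i$, while $\tilde m^i$ is supported on $J$ and does not depend on $\lambda$. Hence, for $\lambda\ne\lambda'$,
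$$F(\lambda,i)-F(\lambda',i)=F_0+\sum_{q=1}^L\Phi_q(i_q),$$
where $F_0$ does not depend on $i$ and, for $k=0,1,2$,
$$\Phi_q(k)=\sum_{j\in J_q}\Big[\mu_j^k\langle De_j,m^\lambda-m^{\lambda'}\rangle+(\lambda-\lambda')A_n(Dv)_j\,m_j(\mu_j^k+\epsilon_j)\Big].$$
The first term in the bracket is linear in $\mu_j^k$, so
$$(1-p)\Phi_q(0)+p\Phi_q(1)-\Phi_q(2)=(\lambda-\lambda')A_n\sum_{j\in J_q}(Dv)_jN_j .$$

By construction, $|\sum_{J_q}(Dv)_jd_j|\ge c^2K^2/(4L\log n)$. Since $\|Dv\|\lesssim K^{3/2}$, condition (N) shows that replacing $d_j$ by $N_j$ changes this sum by $o_P(K^2/\log n)$. So there is an event $\Omega_n$, of probability tending to one, on which for all $q$ and all $\lambda\ne\lambda'$ two of the three values of $\Phi_q$ differ by at least
$$\Gamma_n=\frac{c^2A_nK^2}{8L\log n}=\frac{c^2\sqrt nK^{3/2-\beta}}{8L\log^2n}.$$

*Counting.* We use the Kolmogorov-Rogozin inequality [18] in the following form. Suppose that each of $L$ independent variables gives mass at most $2/3$ to every interval of length $l$. Then their sum gives mass at most $C/\sqrt L$ to every such interval.

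Fix the noise in $\Omega_n$, draw $i$ uniformly, and take $l=\Gamma_n/2$. For $\lambda\ne\lambda'$, the probability that both $|F(\lambda,i)|$ and $|F(\lambda',i)|$ are at most $\Gamma_n/8$ is then at most $C/\sqrt L$.

Let $\varrho(i)$ be the proportion of $\lambda$ such that $|F(\lambda,i)|\le\Gamma_n/8$. The average of $\varrho(i)^2$ is at most $1/L+C/\sqrt L$. Hence the average of $\varrho(i)$ is $O(L^{-1/4})$.

Taking the expectation over the noise, we find a deterministic pair $(\lambda,i)$, depending on $n$, such that
$$P(|F(\lambda,i)|\le\Gamma_n/8)\le CL^{-1/4}+o(1).$$
Set $f^{(n)}=u^{\lambda,i}/\sqrt n$, and apply Proposition 2 with $\rho=n^{-\delta}$ and $M=\Gamma_n/(8n\rho)$. The assumption on $\delta$ gives $M\to\infty$, which proves the claim. □

### 3.3 Proof of Theorem 3

Rate-optimality is proved in Section 4.3. For the other assertions we may assume $\beta\le2$. We truncate the prior at an even index $N(n)\ge n$, so large that the posterior of $\theta$ changes by $o_P(1)$ in total variation.

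Let $r_t=m(w_t)-a_t$. Section 4.3 shows that, for the three priors and some $0<\gamma\le(\beta-1)/2$,
$$\sup_tE\|r_t\|_{H^1}^2\lesssim n^{1-2\gamma}.\tag{8}$$
For the independent Student prior, let $b_n=\sup_tE|\langle f_0',m(w_t)-w_t\rangle|$. It is also shown there that
$$b_n=o(1)\ \text{ if }\beta>\tfrac32,\qquad b_n\lesssim n^{\frac{3/2-\beta}{2\beta+1}}\log^{3/2}n\ \text{ if }\beta\le\alpha\wedge\tfrac32.\tag{9}$$
For the priors of part (b), set $b_n=0$.

Let $\psi(t)=\|T_tu-u\|^2/4$, so that $\psi'(t)=\langle T_tu,Da_t\rangle$. We have $\psi(h/\sqrt n)\to\tilde Ih^2/2$ for fixed $h$. Since the first harmonic of $f_0$ is nonzero, $\psi(t)\asymp nt^2$ for $|t|\le2\tau$.

*The score in case (a).* Expanding (3) gives
$$\ell'(t)=-\psi'(t)+U_t+\langle Du,m(w_t)-w_t\rangle+\mathcal E_t,$$
with
$$U_t=\langle\epsilon_t,Du\rangle-\langle T_t\xi^2,Da_t\rangle,\qquad\mathcal E_t=-\langle T_tu-u+T_t\xi^2,Dr_t\rangle .$$
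By (8), the Cauchy-Schwarz inequality and Lemma 2 with $S=D$,
$$E|\mathcal E_t|\lesssim n^{-\gamma}(\sqrt n+n|t|).$$

*The score in case (b).* By rotation invariance, each Fourier pair of $m(w)$ is parallel to the same pair of $w$. Thus $\langle w_t,Dm(w_t)\rangle=0$. In (3) we may therefore replace $T_tz$ by $T_tz-w_t=(T_tu-u)/2-\bar\epsilon_t$. This gives $\ell'(t)=-\psi'(t)+U_t+\mathcal E_t$, now with
$$U_t=\langle\bar\epsilon_t,Da_t\rangle,\qquad\mathcal E_t=\langle\bar\epsilon_t-(T_tu-u)/2,Dr_t\rangle .$$
The same bound on $E|\mathcal E_t|$ holds, because $\bar\epsilon_t$ is independent of $r_t$.

*Conclusion.* In both cases $U_0=\sqrt n\tilde I\Delta$, and
$$E|U_t-U_0|\lesssim\|T_tDu-Du\|\lesssim\sqrt n|t|^{\beta-1}\lesssim n^{-\gamma}(\sqrt n+n|t|).$$
Consequently
$$\ell(h/\sqrt n)-\ell(0)=h\tilde I\Delta-\psi(h/\sqrt n)+R_n(h),$$
where $R_n(0)=0$ and $E|R_n'(h)|\lesssim n^{-\gamma}(1+|h|)+b_n$. For $M\ge1$ it follows that
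$$E\sup_{|h|\le\sqrt n}\frac{|R_n(h)|}{M^2+h^2}\le\int_{-\sqrt n}^{\sqrt n}\frac{E|R_n'(h)|}{M^2+h^2}dh\lesssim n^{-\gamma}\log n+\frac{b_n}M.\tag{10}$$

If $b_n\to0$, take $M=1$. The posterior density of $h$ is then proportional to
$$\exp\{h\tilde I\Delta-\psi(h/\sqrt n)+o_P(1)(1+h^2)\},$$
uniformly on its support. Since $\psi(h/\sqrt n)\ge ch^2$ there, dominated convergence gives the BvM theorem.

In the remaining case, take $M=n^{(3/2-\beta)/(2\beta+1)}\log^2n$. By (9), the right side of (10) tends to zero. With probability tending to one, the log-likelihood ratio is at most $-ch^2/2$ for $|h|>M$. It is at least $-o_P(M^2)$ for $|h|\le1$. So the posterior mass of $\{|h|>M\}$ tends to zero. □

### 3.4 Lemmas

**Lemma 1.** *Let $G$ be a law on $\mathbb R^d$, $d\le2$, with $\chi=\chi(G)<\infty$. Put*
$$\varphi(w)=\int e^{-|g-w|^2}dG,\qquad dQ_w=\frac{e^{-|g-w|^2}}{\varphi(w)}dG,\qquad V(w)=\int|g|^2dQ_w .$$
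*Then*
$$\int|g-w|^2dQ_w\le\log(1/\varphi(w))\le|w|^2+\chi.\tag{11}$$
*If $E_a$ refers to $w\sim\mathcal N(a,I/2)$, then for every $j\ge1$, with a universal constant,*
$$E_aV(w)\lesssim|a|^2+\chi\log(j+1)+j^{-4}.\tag{12}$$

*Proof.* We have $\int e^{|g-w|^2}dQ_w=1/\varphi(w)\le e^{|w|^2+\chi}$, so (11) follows from Jensen's inequality. Hence $V(w)\le4|w|^2+2\chi$. This proves (12) if $\chi\ge1$ or $|a|\ge1$.

Suppose that both are smaller than one, and first let $a=0$. The density $dQ_w/dG$ is at most $e^{1+2\langle w,g\rangle-|g|^2}$, which has expectation $e$. For $M\ge1$ we obtain
$$E_0\int(|g|^2\wedge M)dQ_w\le2eM\int(1-e^{-|g|^2})dG\le2eM\chi .$$
Moreover,
$$\int e^{|g|^2/8}dQ_w\le e^{|w|^2/4}\varphi(w)^{-1/4}\le e^{|w|^2/2+1/4},$$
and the right side has finite expectation. Thus $E_0\int(|g|^2-M)_+dQ_w\lesssim e^{-M/8}$. The choice $M=32\log(j+1)$ gives (12) for $a=0$.

For $|a|\le1$, let $\Lambda=e^{2\langle a,w\rangle-|a|^2}$. Then
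$$E_aV=E_0[V\Lambda]\le2E_0V+2E_0[V(\sqrt\Lambda-1)^2].$$
The last term is $O(|a|^2)$, because $|\sqrt\Lambda-1|\le|a|(1+|w|)e^{|w|}$. □

**Lemma 2.** *Consider a truncated product prior with all $\chi(G_j)$ finite, and fix $t$. Let $r=m(w_t)-b$, with $b\in H^1$ deterministic. Let $S:H^1\to\mathcal F$ be linear with $\|Sg\|\le\|Dg\|$, and write $S_{ij}=\langle e_i,Se_j\rangle$. Then*
$$E|\langle T_t\xi^2,Sr\rangle|\lesssim(E\|r\|_{H^1}^2)^{1/2}+\sum_j|S_{jj}|\,EV_j(w_{t,j}).$$

*Proof.* Drop the index $t$, and recall that $T_t\xi^2=\epsilon-\bar\epsilon$. Since $\bar\epsilon$ is independent of $r$, both $\langle\bar\epsilon,Sr\rangle$ and $\langle\epsilon,S\,Er\rangle$ have second moment $O(E\|r\|_{H^1}^2)$. It remains to bound $\sum_{i,j}S_{ij}\epsilon_i\check m_j$, where $\check m_j=m_j(w_j)-Em_j(w_j)$.

Among the terms with $i\ne j$, the term $(i,j)$ is uncorrelated with all others except $(j,i)$. Their sum therefore has second moment at most
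$$\sum_j\|Se_j\|^2E\check m_j^2\lesssim E\|r\|_{H^1}^2 .$$

For the diagonal terms, write
$$\check m_j=[m_j(w_j)-m_j(a_j)]+[m_j(a_j)-Em_j(w_j)].$$
The derivative $m_j'(w)$ is twice the variance of $Q_{j,w}$, so $0\le m_j'\le2V_j$. Thus $m_j(a_j)$ is a median of $m_j(w_j)$, and the square of the second bracket is at most $E\check m_j^2$. The contribution of the second brackets has variance at most $\sum_jS_{jj}^2E\check m_j^2$, which is bounded as above.

Finally, $\epsilon_j[m_j(w_j)-m_j(a_j)]$ is nonnegative. By Gaussian integration by parts, its mean is $Em_j'(w_j)/2\le EV_j(w_j)$. □

**Lemma 3.** *There are $c,C>0$, depending only on the basis, with the following property. For every $K\ge1$ there exist $v=\sum_{j\le CK}v_je_j$, with $v_j\in\{-1,0,1\}$, and a set $J\subset(K,2K]$ of at least $cK$ indices, such that $v_j=0$ and $(Dv)_j\ge cK$ for all $j\in J$.*

*Proof.* For $K<j\le2K$, (2) gives $\|De_j\|\gtrsim K$ and $\|De_j\|_{H^1}\lesssim K^2$. Hence $\sum_{k\le CK}(De_j)_k^2\gtrsim K^2$ if $C\ge2$ is large enough.

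Draw the $v_k$ independently and uniformly in $\{-1,0,1\}$. The variable $(Dv)_j=-\sum_k(De_j)_kv_k$ is symmetric, with variance $\gtrsim K^2$ and kurtosis at most 3. It is independent of $v_j$, since $(De_j)_j=0$. By the Paley-Zygmund inequality, for $c$ small enough,
$$P\big(v_j=0,\ (Dv)_j\ge cK\big)\ge1/72 .$$
So, with probability at least $1/144$, this event occurs for at least $K/144$ indices $j$. □

## 4 Appendix, checking condition (N) and the risk bounds

### 4.1 Non-Gaussian series: end of the proof of Theorem 1

Condition (P) holds because $\alpha>1$. Take $\kappa=1/(2\alpha+1)$. Then $A_n\to\infty$, since $\beta<\alpha$.

For $K<j\le2K$, the numbers $\omega_j=\sqrt n\sigma_j$ lie in a fixed compact interval $\mathcal I\subset(0,\infty)$. We have $m_j(w)=m(w;\omega_j)$, where $m(\cdot;\omega)$ is the posterior mean for the law $G^\omega$ of $\omega\nu_1$. This function is jointly continuous. By (11), $|m(w;\omega)|\lesssim1+|w|$ for $\omega\in\mathcal I$. So $\bar m(a;\omega)=Em(a+\epsilon_1;\omega)$ is jointly continuous, and analytic in $a$.

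Suppose that $\bar m(\cdot;\omega)$ is affine on $[-1,1]$. It is then affine on $\mathbb R$, and so is $m(\cdot;\omega)$, by completeness of the normal location family. But $2m(w;\omega)$ is the derivative in $w$ of
$$\log\int e^{2wg}e^{-g^2}dG^\omega(g).$$
Thus $e^{-g^2}dG^\omega$ is a multiple of a normal law, possibly degenerate. This forces $G^\omega$ to be normal or a point mass, and both cases are excluded.

A continuous function that is not affine violates the midpoint identity. Therefore
$$\max_{\mu^0,\mu^1\in[-1,1]}\Big|\frac{\bar m(\mu^0;\omega)+\bar m(\mu^1;\omega)}2-\bar m\Big(\frac{\mu^0+\mu^1}2;\omega\Big)\Big|$$
is positive. It is continuous in $\omega$, hence bounded below on $\mathcal I$.

Take $p=1/2$, let $(\mu_j^0,\mu_j^1)$ be a maximizer at $\omega_j$, and set $d_j=EN_j$. The $N_j$ are independent with bounded variances, so $\sum_jc_j(N_j-d_j)=O_P(1)$. This proves (N), and Proposition 3 gives the theorem. □

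*Continuously differentiable curves.* For the Fourier basis and $\alpha>3/2$, Theorem 1 also holds with $H^\beta$ replaced by the Banach space $H^\beta\cap\mathcal C^1$. Trigonometric polynomials are dense in this space, so we need only check that the perturbations of Section 3.2 tend to zero in $\mathcal C^1$.

First, $\|Dx^i\|_\infty/\sqrt n\lesssim K^2/\sqrt n\to0$. Second, by the Salem-Zygmund inequality [14, Chapter 6], the random $v$ of Lemma 3 satisfies $\|Dv\|_\infty\lesssim K^{3/2}\sqrt{\log K}$ with probability tending to one. We may thus choose $v$ with this additional property, and then $A_n\|Dv\|_\infty/\sqrt n\to0$. Taking $\alpha=4$ and $\beta=5/4$ gives the last assertion of Proposition 1.

### 4.2 Adaptive priors: end of the proof of Theorem 2

Rate-optimality is a statement about posterior probabilities. The next lemma turns it into a statement about posterior means.

**Lemma 4.** *Let $J$ be a set of at most $n$ indices, let $a_j$ be real numbers, and let $U>0$, all depending on $n$. Draw independently $w_j=a_j+\epsilon_j$, with $\epsilon_j\sim\mathcal N(0,1/2)$, and then $g_j\sim Q_{j,w_j}$. Suppose that $P(\sum_J(g_j-a_j)^2>U^2)\to0$. Then, for $b\in\{0,1/\log n\}$,*
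$$\Big(\sum_{j\in J}[m_j(a_j+b+\epsilon_j)-a_j]^2\Big)^{1/2}=O_P(U+\log n).$$

*Proof.* Put $h=1/\log n$ and
$$q_j(w)=Q_{j,w}(|g-a_j|>U),\qquad\bar V_j(w)=\int\big[(g-a_j)^2\wedge U^2\big]dQ_{j,w}.$$
By independence, $\prod_j(1-Eq_j(w_j))\to1$, so $\sum_jEq_j(w_j)\to0$. With $X_j=1\wedge\big((g_j-a_j)^2/U^2\big)$, we also have
$$\prod_j(1-EX_j/2)\ge Ee^{-\sum X_j}\ge e^{-1}-o(1).$$
Hence $\sum_jE\bar V_j(w_j)=O(U^2)$.

For $|x|\le2h$ and any function $\phi\ge0$, a comparison of normal densities gives
$$E[\phi(w_j+x)\mathbf 1_{|\epsilon_j|\le\log n}]\lesssim E\phi(w_j).$$
Moreover $\max_J|\epsilon_j|\le\log n$ with probability tending to one. For every deterministic $|x|\le2h$, it follows that
$$\sum_jq_j(w_j+x)=o_P(1),\qquad\sum_j\bar V_j(w_j+x)=O_P(U^2).$$

Now $Q_{j,w}$ is proportional to $e^{-2hg}Q_{j,w+h}$. With $k=a_j+U$, this gives
$$\int(g-k)_+dQ_{j,w}=\frac{\int(g-k)_+e^{-2h(g-k)}dQ_{j,w+h}}{\int e^{-2h(g-k)}dQ_{j,w+h}}\le\frac{q_j(w+h)}{h(1-q_j(w+h))}.$$
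The left tail is treated in the same way. Whenever $q_j(w\pm h)\le1/2$, we get
$$|m_j(w)-a_j|\le\bar V_j(w)^{1/2}+\frac2h\,[q_j(w+h)+q_j(w-h)].$$
Apply this at $w=w_j+b$ and take the Euclidean norm over $J$. □

Choose $\frac1{2s'+1}<\kappa_0<\kappa<\kappa_1<\frac1{2s+1}$, and let $J=(K,2K]$. By rate-optimality on $H^{s'}$ at $f_0=0$, Lemma 4 applies with $a_j=0$ and $U_0=n^{\kappa_0/2}$.

It also applies with
$$a_j=A_n':=\sqrt nK^{-s-1/2}/\log n,\qquad U_1=n^{1/2-s\kappa_1}.$$
To see this, fix $\varepsilon>0$ and consider, for $N\ge1$, the sets
$$\{f_0\in H^s:\ \mathbf E_{f_0}\Pi^{\theta=\theta_0}(\|f-f_0\|>n^{-s\kappa_1}\mid X)\le\varepsilon\ \text{ for all }n\ge N\}.$$
They are closed by lower semicontinuity, and they cover $H^s$. By Baire's theorem, one of them has an interior point $f^0$ that is a finite sum of basis functions. For large $n$, this set contains $f^0+n^{-1/2}A_n'\sum_Je_j$, and the coefficients of $f^0$ vanish on $J$. So the probability in the hypothesis of Lemma 4 is eventually at most $\varepsilon$.

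Now take $\mu_j^0=0$, $\mu_j^1=A_n'$ and $p=K^{s+1/2}/\sqrt n$. We have $A_n'\le A_n$ because $\beta\le s$. Also $p\to0$ and $\mu_j^2=1/\log n$. With $d_j=1/\log n$,
$$N_j-d_j=(1-p)\,m_j(\epsilon_j)+p\,[m_j(A_n'+\epsilon_j)-A_n']-m_j(\mu_j^2+\epsilon_j).$$
By Lemma 4, this vector has Euclidean norm $O_P(U_0+pU_1+\log n)$. This is $o_P(\sqrt K/\log n)$, since $\kappa_0<\kappa$ and $pU_1\le\sqrt Kn^{-s(\kappa_1-\kappa)}$.

Thus (N) holds. Theorem 2 follows from Proposition 3, applied along a sequence $\kappa\uparrow1/(2s+1)$. □

### 4.3 Risk bounds for Theorem 3

*Student priors.* Let $1<s\le\alpha$, $\|a\|_{H^s}\lesssim\sqrt n$, $w=a+\epsilon$ and $\omega_j=\sqrt n\sigma_j$. For the isotropic prior, read "Fourier pair" for "coordinate" and apply Lemma 1 with $d=2$.

Bounding the Student density from below on the unit ball around $w_j$ gives
$$\log(1/\varphi(w_j))\lesssim1+|\log\omega_j|+\log(1+|w_j|).$$
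By (4) and (11), it follows that
$$E\int|g_j-a_j|^2dQ_{j,w_j}\lesssim\log^2n\qquad(j\le n).$$
By (12), the same quantity is $O(|a_j|^2+\omega_j^2\log(j+1)+j^{-4})$ for every $j$, including the truncated coordinates.

Use the first bound up to $K\asymp n^{1/(2s+1)}$ and the second beyond $K$. With $Q_w$ the posterior of $g$, we obtain
$$E\int\|g-a\|_{H^k}^2dQ_w\lesssim K^{2k+1}\log^2n,\qquad k=0,1.\tag{13}$$
The case $k=0$, $a=u$ proves rate-optimality. The case $k=1$, $a=a_t$, $s=\alpha\wedge\beta$ proves (8).

*The Gaussian prior.* Here $m_j(w)=\lambda_jw$, with $\lambda_j=2\omega_j^2/(1+2\omega_j^2)$ and $\omega_j\asymp\sqrt nj^{-1/2-\alpha}$. Put $K_\alpha=n^{1/(2\alpha+1)}$. Then $1-\lambda_j\lesssim(j/K_\alpha)^{\beta-1}$, so
$$E\|r_t\|_{H^1}^2=\sum_jj^2\big[(1-\lambda_j)^2a_{t,j}^2+\lambda_j^2/2\big]\lesssim nK_\alpha^{2-2\beta}+K_\alpha^3 .$$
This proves (8), since $\alpha>1$ and $\beta>1$.

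*Proof of (9).* Consider the independent Student prior and write $w=w_t$. The coordinatewise bounds above give $E|m_j(w_j)-w_j|\lesssim\log n$ for all $j$.

Moreover, $m_j(w)-w=\varphi'(w)/(2\varphi(w))$. The Student density has a bounded logarithmic derivative, so $|m_j(w)-w|\lesssim1/\omega_j$ for $j\le n$. By (4), $\omega_j\ge n^{1/4}$ for $j\le k_n=\exp(c\sqrt{\log n})$, if $c$ is small and $n$ is large.

If $\beta>3/2$, then (2) and the Cauchy-Schwarz inequality give $\sum_{j\ge k}|(f_0')_j|\lesssim k^{3/2-\beta}$. Hence
$$b_n\lesssim n^{-1/4}+k_n^{3/2-\beta}\log n\to0 .$$

If $\beta\le\alpha\wedge\frac32$, take $K\asymp n^{1/(2\beta+1)}$. The indices $j\le K$ contribute to $b_n$ at most a multiple of
$$\log n\sum_{j\le K}|(f_0')_j|\lesssim K^{3/2-\beta}\log^{3/2}n .$$
For $j>K$, write $m_j(w_j)-w_j=r_{t,j}-\epsilon_{t,j}$. By (13) with $k=0$, these indices contribute at most
$$\Big(\sum_{j>K}(f_0')_j^2\Big)^{1/2}(E\|r_t\|+1)\lesssim K^{3/2-\beta}\log n .$$
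This proves (9). □
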